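# An Alternating Direction Method for Structured Variational Inequalities with Optimal Rates and No Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating direction methods for monotone Lipschitz variational inequalities with linear constraints are usually analyzed under the assumption that a Lagrange multiplier exists. We give a method, using only values of the mapping, matrix-vector products and simple projections, that requires instead a nonempty bounded solution set. After $k$ steps its KKT residual is $O(\log k/k)$. If the primal $\varepsilon$-solutions have diameter $O(\varepsilon^\gamma)$ with $0\le\gamma<1$, the residual is $O((\log k/k)^{1/(1-\gamma)})$, and the method does not need to know $\gamma$. These rates, including the logarithm, are optimal among deterministic methods when the dimension is unrestricted. A safeguarded variant keeps the rate $O(\log k/k)$ for bounded solution sets, and its whole primal-dual sequence converges whenever a multiplier exists.

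**Keywords.** Variational inequalities; Alternating direction method; Error bound; Oracle complexity.

**AMS Subject Classification:** 90C25, 90C33, 90C60

## 1 Introduction

Let $A\in\mathcal R^{m\times n}$ and $b\in\mathcal R^m$, let $\mathcal X\subset\mathcal R^n$ be nonempty, closed and convex, and let $f:\mathcal X\to\mathcal R^n$ be monotone and $L$-Lipschitz. We consider the problem of finding $x^*\in S$ such that

$$(x-x^*)^\top f(x^*)\ge0\quad\forall x\in S,\qquad S=\{x\in\mathcal X\mid Ax-b\in\mathcal Y^*\}.\tag{1}$$

Here $\mathcal Y^*$ is the dual of a closed convex cone $\mathcal Y\subset\mathcal R^m$. The choices $\mathcal Y=\mathcal R^m$ and $\mathcal Y=\mathcal R^m_+$ give the constraints $Ax=b$ and $Ax\ge b$. Introducing a multiplier leads to the KKT problem VI$(F,\mathcal U)$:

$$\text{find }u^*\in\mathcal U\text{ such that }(u-u^*)^\top F(u^*)\ge0\quad\forall u\in\mathcal U,\tag{2}$$

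where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad\mathcal U=\mathcal X\times\mathcal Y.$$

We write $\mathcal X^*$ and $\mathcal U^*$ for the solution sets of (1) and (2). Without a constraint qualification, $\mathcal U^*$ can be empty although $\mathcal X^*$ is not. Even for polyhedral data the multipliers can be arbitrarily large.

The decomposition method of Gabay and Mercier [2] solves subproblems at each iteration. He and Zhou [3] and Han [4] replaced these by projections. Liu [1] gave a method of this kind and proved that its whole sequence converges, without a rate, if $\mathcal U^*\neq\emptyset$ and the step size is below $2/(2L+\|A\|)$.

Stronger guarantees are now available when $\mathcal U^*\ne\emptyset$. Extragradient methods with Halpern's anchoring [5] attain the residual $O((L+\|A\|)\|u^0-u^*\|/k)$ [6–9], as does accumulative regularization [10]. Sedlmayer, Nguyen and Boţ [11] obtain $o(1/k)$ together with convergence of the iterates. These bounds grow linearly with the distance to a multiplier, and the usual route to faster rates is an error bound in both $x$ and $y$, as in [12]. For related results under a KKT assumption, see [13] on gap bounds with smooth constraints. KKT residuals for linearly constrained convex programs are treated in [14]. For convex programs, penalty and level-set methods [15–17] remove or weaken the dependence on multipliers, but they measure accuracy by objective values, which (1) does not have.

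We show that the KKT residual is governed by the primal problem alone, up to one unavoidable logarithm.

- If $\mathcal X^*$ is nonempty and bounded, the residual is $O(\log k/k)$. Under a primal Hölder error bound of exponent $\gamma<1$ it is $O((\log k/k)^{1/(1-\gamma)})$ (Theorem 3.2). In particular, the rate is polynomially faster than $1/k$ for every semialgebraic problem with a unique solution, even when $\mathcal U^*=\emptyset$.
- On a primal domain of known radius, the number of steps depends only logarithmically on the norm of a multiplier, and it stays bounded as that norm tends to infinity (Theorem 3.1).
- Both complexity bounds are optimal among deterministic methods in unrestricted dimension (Theorem 4.1 and Corollary 4.1).
- A safeguarded variant extends the convergence theorem of [1] for problem (1) to the assumption that *either* $\mathcal U^*\ne\emptyset$ *or* $\mathcal X^*$ is nonempty and bounded (Theorem 3.3).

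Several ingredients are known. Our basic step combines the alternating update of [1] with the anchored extrapolation of [7–9], written through Tikhonov regularization as in [18]. Varying the ratio of primal and dual steps goes back at least to [19], and restarting under Hölder error bounds is studied in [20]. To our knowledge, the new ingredient is the indefinite Lyapunov function of Lemma 3.4. It allows the stationarity residual to be reduced geometrically while no error accumulates in the constraints.

Section 2 introduces certificates and approximate solutions. Section 3 contains the algorithms and their analysis, Section 4 gives worst-case examples, and Section 5 concludes.

## 2 Preliminaries

We write $P_{\mathcal K}$ for the projection onto a closed convex set $\mathcal K$, $\mathcal N_{\mathcal K}$ for its normal cone, $B(c,D)$ for a closed ball, and $\|v\|_H^2=v^\top Hv$. The subscripts $1$ and $2$ denote primal and dual blocks. We use the following standard facts [21]: $P_{\mathcal K}$ is nonexpansive; $v-P_{\mathcal K}[v]\in\mathcal N_{\mathcal K}(P_{\mathcal K}[v])$; a continuous variational inequality over a nonempty compact convex set is solvable; and $x\in S$ solves (1) if and only if $f(z)^\top(x-z)\le0$ for all $z\in S$ (Minty's lemma).

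**Assumptions.**
- $f$ is monotone and $L$-Lipschitz on $\mathcal X$, and $\|A\|\le a$, where $L,a>0$ are known.
- The projections onto $\mathcal X$ and $\mathcal Y$ are available.

Solvability assumptions are stated where they are needed.

Let $T=F+\mathcal N_{\mathcal U}$. This operator is monotone, has closed graph, and has $\mathcal U^*$ as its set of zeros. Put

$$\nu(x)=\operatorname{dist}(Ax-b,\mathcal Y^*),\qquad S_\varepsilon=\{x\in\mathcal X\mid\nu(x)\le\varepsilon\}.$$

Since $\mathcal N_{\mathcal Y}(y)=\{v\in-\mathcal Y^*\mid v^\top y=0\}$, every $g\in T(u)$ satisfies

$$\nu(x)\le\|g_2\|,\qquad f(x)^\top(x-z)\le g_1^\top(x-z)+y^\top g_2\quad\forall z\in S.\tag{3}$$

**Definition 2.1.** (a) A pair $(u,g)$ with $g\in T(u)$ is an *$(\varepsilon_1,\varepsilon_2)$-certificate* if

$$\|g_1\|\le\varepsilon_1,\qquad\|g_2\|\le\varepsilon_2,\qquad y^\top g_2\le0.$$

We call $\|g\|$ the KKT residual.

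(b) The set of primal approximate solutions is

$$\Sigma(\varepsilon_1,\varepsilon_2)=\{x\in S_{\varepsilon_2}\mid f(x)^\top(x-z)\le\varepsilon_1\|x-z\|\ \ \forall z\in S\}.$$

We write $\Sigma(\varepsilon)=\Sigma(\varepsilon,\varepsilon)$ and $\delta(\varepsilon)=\operatorname{diam}\Sigma(\varepsilon)$.

The set $\Sigma(\varepsilon_1,\varepsilon_2)$ contains $\mathcal X^*$. By (3), it also contains the primal part of every $(\varepsilon_1,\varepsilon_2)$-certificate. The KKT residual controls the residual function $r(u,\beta)$ of [1], because nonexpansiveness gives $\|r_1\|\le\beta\|g_1\|$ and $\|r_2\|\le\beta\|g_2\|+\beta a\|r_1\|$.

To obtain the sign condition $y^\top g_2\le 0$, we relax the constraints by $\rho\ge0$ and work with the monotone operator

$$T_\rho(u)=\{g+(0,\xi)\mid g\in T(u),\ \|\xi\|\le\rho,\ \xi^\top y=\rho\|y\|\}.$$

The vectors $\xi$ are exactly the subgradients of $\rho\|\cdot\|$ at $y$.

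**Lemma 2.1.** Let $h=g+(0,\xi)\in T_\rho(u)$ with $\|h_2\|\le\rho$. Then $\|g_2\|\le2\rho$ and $y^\top g_2\le0$. Moreover, there is a closed convex set $\mathcal K$ with $S\cup\{x\}\subset\mathcal K\subset S_{2\rho}$ such that

$$f(x)^\top(x-z)\le h_1^\top(x-z)\quad\forall z\in\mathcal K.$$

**Proof.** We have $g_2=h_2-\xi$ and $y^\top g_2=y^\top h_2-\rho\|y\|$, which gives the first two claims. Let

$$\mathcal K=\{z\in\mathcal X\mid\operatorname{dist}(Az-b-h_2,\mathcal Y^*)\le\rho\}.$$

Then $S\subset\mathcal K\subset S_{2\rho}$. Also $Ax-b-h_2=-v-\xi$ for some $v\in\mathcal N_{\mathcal Y}(y)$, so $x\in\mathcal K$. For $z\in\mathcal K$,

$$y^\top(Az-b-h_2)\ge-\rho\|y\|=y^\top(Ax-b-h_2).$$

Thus $y^\top A(x-z)\le0$, and the last claim follows from $h_1-f(x)+A^\top y\in\mathcal N_{\mathcal X}(x)$. ∎

**Lemma 2.2.** Let $\mathcal X^*$ be nonempty and bounded.

(i) For every $\varepsilon\ge0$ the set $\Sigma(0,\varepsilon)$ is bounded. If $\mathcal K$ is closed and convex with $S\subset\mathcal K\subset S_\varepsilon$, then the variational inequality for $f$ over $\mathcal K$ has a solution, and this solution lies in $\Sigma(0,\varepsilon)$.

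(ii) Suppose that $\varepsilon_j\to0$, $x_j\in S_{\varepsilon_j}$, and $f(x_j)^\top(x_j-z)\le\varepsilon_j(1+\|x_j-z\|)$ for all $z\in S$. Then $\operatorname{dist}(x_j,\mathcal X^*)\to0$. In particular, $\delta(\varepsilon)\to\operatorname{diam}\mathcal X^*$ as $\varepsilon\to0$.

**Proof.** Fix $x^*\in\mathcal X^*$. We first show that no sequence $x_j\in S_\varepsilon$ satisfies

$$t_j:=\|x_j-x^*\|\to\infty,\qquad\limsup_j\,f(z)^\top(x_j-z)/t_j\le0\quad\forall z\in S.\tag{4}$$

Otherwise, let $v$ be a cluster point of $(x_j-x^*)/t_j$, and let $t\ge0$. By convexity, $x^*+(t/t_j)(x_j-x^*)\in S_{t\varepsilon/t_j}$ for large $j$, so $x^*+tv\in S$. By (4), $f(z)^\top v\le0$ for all $z\in S$. Minty's lemma now gives $x^*+tv\in\mathcal X^*$ for every $t\geq 0$, contradicting boundedness.

(i) By monotonicity, an unbounded sequence in $\Sigma(0,\varepsilon)$ would have a subsequence satisfying (4). Next, let $x_j$ solve the variational inequality over $\mathcal K\cap B(x^*,j)$. If $\|x_j-x^*\|=j$ for all $j$, then (4) holds. Hence some $x_j$ is interior to its ball and solves the problem over $\mathcal K$. It lies in $\Sigma(0,\varepsilon)$ because $S\subset\mathcal K\subset S_\varepsilon$.

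(ii) Since (4) is impossible, the sequence is bounded. Its cluster points are feasible and satisfy (1). ∎

## 3 Main results

We begin with the basic step. Its parameters are an anchor $w\in\mathcal U$, a number $\rho\ge0$, and matrices $H=\operatorname{diag}(\tau I,\sigma I)$ and $M^+=\operatorname{diag}(\alpha^+I,\lambda^+I)$, where $\alpha^+,\lambda^+\ge0$, $\tau,\sigma>0$ and

$$\tau L+\sqrt{\tau\sigma}\,a\le\tfrac12.\tag{5}$$

Given $u\in\mathcal U$ and $p\in\mathcal R^{n+m}$, one *step* computes

$$\begin{aligned}
\hat x&=P_{\mathcal X}[x-\tau p_1],\qquad\hat y=y-\sigma p_2,\\
x^+&=P_{\mathcal X}\Big[\frac{x+\tau\alpha^+w_1-\tau(f(\hat x)-A^\top\hat y)}{1+\tau\alpha^+}\Big],\\
z&=P_{\mathcal Y}[y+\sigma\lambda^+w_2-\sigma(Ax^+-b)],\qquad\xi^+=P_{B(0,\rho)}[z/\sigma],\qquad y^+=\frac{z-\sigma\xi^+}{1+\sigma\lambda^+},\\
e&=\big(f(x^+)-f(\hat x)-A^\top(y^+-\hat y),\ 0\big),\\
p^+&=H^{-1}(u-u^+)+e,\qquad h^+=p^+-M^+(u^+-w).
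\end{aligned}$$

A step uses two values of $f$ and three matrix-vector products. For $p=0$, $M^+=0$, $\rho=0$ and $\tau=\sigma=\beta$, the vectors $u-u^+$ and $\beta p^+$ are the residual $r(u,\beta)$ and the direction $d(u,\beta)$ of [1].

**Lemma 3.1.** We have $h^+\in T_\rho(u^+)$, with subgradient $\xi^+$, and

$$\|e\|_H\le\tfrac12\|p^+-p-e\|_H.\tag{6}$$

If also $p-M(u-w)\in T_\rho(u)$ for a diagonal matrix $M\succeq M^+$, then

$$\|p^+\|_H^2+3\|e\|_H^2+\|u^+-u\|^2_{M+M^+}-\|u^+-w\|^2_{M-M^+}\le\|p\|_H^2-\|u-w\|^2_{M-M^+}.\tag{7}$$

**Proof.** Let $v_1$ and $v_2$ be the arguments of the projections that define $x^+$ and $z$. Substitution gives

$$h_1^+=F_1(u^+)+\frac{1+\tau\alpha^+}{\tau}(v_1-x^+),\qquad h_2^+=F_2(u^+)+\frac{v_2-z}{\sigma}+\xi^+.$$

The vector $y^+$ is a nonnegative multiple of $z$, so $v_2-z\in\mathcal N_{\mathcal Y}(y^+)$. Also $(\xi^+)^\top y^+=\rho\|y^+\|$. Hence $h^+\in T_\rho(u^+)$.

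By nonexpansiveness and (5),

$$\|e\|_H\le\sqrt\tau\,\big(L\|x^+-x+\tau p_1\|+a\|y^+-y+\sigma p_2\|\big)\le\tfrac12\|u^+-u+Hp\|_{H^{-1}}.$$

This is (6), since $u^+-u=H(e-p^+)$. Consequently,

$$\begin{aligned}2(p^+-p)^\top(u^+-u)&=\|p\|_H^2-\|p^+\|_H^2-\|p^+-p-e\|_H^2+\|e\|_H^2\\&\le\|p\|_H^2-\|p^+\|_H^2-3\|e\|_H^2.\end{aligned}$$

By monotonicity of $T_\rho$, the left side is at least

$$2\big(M^+(u^+-w)-M(u-w)\big)^\top(u^+-u)=\|u^+-u\|^2_{M+M^+}+\|u-w\|^2_{M-M^+}-\|u^+-w\|^2_{M-M^+}.$$

This proves (7). ∎

We shall use the following elementary inequality, valid in any Euclidean norm:

$$3\|e\|^2+t\|p-e\|^2\ge\frac{3t}{3+t}\|p\|^2\qquad(t>0).\tag{8}$$

An *anchored run* of length $N$ from $w$ starts at $u^0=w$, $p^0=0$. It performs $N$ steps with fixed $H$, $w$ and $\rho$, using $M^+=(9/j)H^{-1}$ in step $j$. The next lemma is a form of the anchored estimates of [7–9].

**Lemma 3.2.** The last pair $(u,h)$ of an anchored run of length $N$ satisfies

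$$\big\|h+\tfrac9NH^{-1}(u-w)\big\|_H\le\tfrac3N\|u-w\|_{H^{-1}}.$$

**Proof.** It suffices to prove that $\|p^j\|_H^2\le\frac9{j(j+1)}\|u^j-w\|^2_{H^{-1}}$ for all $j\ge1$.

For $j=1$, (6) gives $\|e\|_H\le\frac12\|u^1-w\|_{H^{-1}}$, so $\|p^1\|_H\le\frac32\|u^1-w\|_{H^{-1}}$.

Suppose the bound holds for $j$, and apply (7) with $M=(9/j)H^{-1}$. Its right side is then nonpositive. By (8) with $t=9/j$, the second and third terms on its left side sum to at least

$$\frac9{j+3}\|p^{j+1}\|_H^2\ge\frac2j\|p^{j+1}\|_H^2.$$

Hence $\frac{j+2}{j}\|p^{j+1}\|_H^2\le\frac9{j(j+1)}\|u^{j+1}-w\|^2_{H^{-1}}$, which is the bound for $j+1$. ∎

**Remark 3.1.** The algorithm below has two phases. It first increases the primal regularization $\alpha$, and with it the ratio $\sigma/\tau$, until the constraints are nearly satisfied. It then removes the dual anchor and decreases $\alpha$ again.

**Algorithm 3.1** Alternating Direction Method with Varying Weights

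**Step 0:** Given $c\in\mathcal X$ and $D,\varepsilon_1,\varepsilon_2>0$, set $w=(c,0)$ and

$$\rho=\frac{\varepsilon_2}2,\qquad\eta=\frac{\varepsilon_2}{14D},\qquad\alpha=\alpha_0=\frac{\varepsilon_1}{20D}.$$

Write $\ell(\alpha)=1+L/\alpha+a/\eta$.

**Step 1:** Set $N=\lceil18\ell(\alpha)\rceil$, $\theta=9/N$, $\tau=\theta/\alpha$ and $\sigma=\theta\alpha/\eta^2$. Perform an anchored run of length $N$ from $w$, obtaining $u,h,\xi$. Put $W=(x-c,\ \eta y/\alpha)$.

- If $\|W\|\le3D$, set $p=(h_1+\alpha(x-c),\ h_2)$ and go to Step 2.
- Otherwise, if $\alpha D\ge3(\|f(c)\|+LD)$, report failure.
- Otherwise, double $\alpha$ and repeat Step 1.

**Step 2:** If $\|x-c\|>12D$, report failure. Otherwise, if $\alpha\le\alpha_0$, return $u$ and $g=h-(0,\xi)$. Otherwise, go to Step 3.

**Step 3:** Set

$$\theta=\frac1{3\ell(\alpha)},\qquad\alpha^+=\frac{\alpha}{1+\theta/9},\qquad\lambda^+=0,\qquad\tau=\frac\theta{\alpha^+},\qquad\sigma=\frac{\theta\alpha^+}{\eta^2}.$$

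Perform one step, replace $(u,p,h,\xi,\alpha)$ by their new values, and go to Step 2.

Condition (5) holds throughout. Its left side is at most $\theta\ell(\alpha)\le\frac12$ in Step 1, and at most $\frac13\cdot\frac{28}{27}$ in Step 3.

We use the scaled residuals

$$\pi=h_1/\alpha+x-c,\qquad\chi=h_2/\eta.$$

After a run in Step 1, Lemma 3.2 reads

$$\|Z\|\le\tfrac13\|W\|,\qquad\text{where }Z:=(\pi,\ \chi+\eta y/\alpha)=(h_1/\alpha,\ h_2/\eta)+W.\tag{9}$$

**Lemma 3.3.** Suppose that $(\bar g_1,0)\in T(\bar u)$, $\|\bar x-c\|\le D$ and

$$\alpha D\ge3\big(\|\bar g_1\|+\varepsilon_2\|\bar y\|/D\big).$$

Then the run in Step 1 with this $\alpha$ gives $\|W\|\le3D$.

**Proof.** Monotonicity of $T$ and the inequality $\xi^\top(y-\bar y)\ge-\rho\|\bar y\|$ give

$$h^\top(u-\bar u)\ge-\|\bar g_1\|\,\|x-\bar x\|-\rho\|\bar y\|.$$

Put $\bar W=(\bar x-c,\ \eta\bar y/\alpha)$ and $t=\|W\|/D$. The hypothesis gives $\|\bar W\|\le\frac{43}{42}D$. Dividing the last display by $\alpha$ and using (9), we obtain

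$$-\frac{t+1}3D^2-\frac{D^2}6\le(Z-W)^\top(W-\bar W)\le-\frac23\|W\|^2+\frac43\|W\|\|\bar W\|.$$

Thus $\frac23t^2\le1.7t+0.5$, which forces $t<3$. ∎

The next lemma is the key estimate. Its bound does not deteriorate with the number of steps.

**Lemma 3.4.** Every pair examined in Step 2 satisfies $\|x-c\|\le16D$ and

$$\|\pi\|^2+\|\chi\|^2\le17D^2+\tfrac19\|x-c\|^2\le49D^2.\tag{10}$$

**Proof.** With $\theta=1/(3\ell(\alpha))\le\frac13$, define

$$V=(1+\theta)\|\pi\|^2+\|\chi\|^2-\tfrac19\|x-c\|^2.$$

On first entering Step 2, (9) and $\|W\|\le3D$ give $\|\pi\|\le D$ and $\|(\pi,\chi)\|\le4D$. So $V\le17D^2$ at that point.

Consider an execution of Step 3. Apply (7) with $M=\operatorname{diag}(\alpha I,0)$, and divide by $\theta\alpha^+$. Note that $\alpha-\alpha^+=\theta\alpha^+/9$ and $\alpha+\alpha^+\ge2\alpha^+$. With $E=e_1/\alpha^+$, we get

$$\begin{aligned}&\|\pi^+\|^2+\|\chi^+\|^2+3\|E\|^2+\frac2\theta\|x^+-x\|^2-\frac19\|x^+-c\|^2\\&\qquad\le\Big(1+\frac\theta9\Big)^2\|\pi\|^2+\|\chi\|^2-\frac19\|x-c\|^2\le V.\end{aligned}\tag{11}$$

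Since $x^+-x=\theta(E-\pi^+)$, inequality (8) with $t=2\theta$ gives

$$3\|E\|^2+\frac2\theta\|x^+-x\|^2\ge\theta\|\pi^+\|^2.$$

Moreover, $\theta$ decreases when $\alpha$ decreases. Hence $V^+\le V$, and the first inequality in (10) follows by induction.

It remains to treat a step with $\|x-c\|\le12D<\|x^+-c\|$. In this case

$$17D^2+\tfrac19\|x^+-c\|^2\le\tfrac14\|x^+-c\|^2,\tag{12}$$

so (11) gives $6\|x^+-x\|^2\le\frac14\|x^+-c\|^2$. Therefore $\|x^+-x\|\le\frac14\|x^+-c\|$, and $\|x^+-c\|\le16D$. Finally, $17+256/9<49$. ∎

We can now bound the work of Algorithm 3.1.

**Theorem 3.1.** Let $\Gamma=\|f(c)\|+LD$. If some $(x^*,y^*)\in\mathcal U^*$ has $\|x^*-c\|\le D$, one may instead take $\Gamma=\varepsilon_2\|y^*\|/D$.

(i) Algorithm 3.1 stops after at most

$$47\left[\frac{40LD}{\varepsilon_1}+\Big(1+\frac{14aD}{\varepsilon_2}\Big)\log_2\Big(2+\frac{240\,\Gamma}{\varepsilon_1}\Big)\right]\tag{13}$$

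steps.

(ii) Unless it reports failure, it returns an $(\varepsilon_1,\varepsilon_2)$-certificate.

(iii) It does not report failure if $\mathcal X^*\ne\emptyset$ and $\Sigma(0,\varepsilon_2)\subset B(c,D)$. In particular, this holds if $S\ne\emptyset$ and $S_{\varepsilon_2}\subset B(c,D)$.

**Proof.** (i) Step 1 is not repeated once $\alpha D\ge3\Gamma$. For the first value of $\Gamma$ this is part of the algorithm. For the second it follows from Lemma 3.3 with $\bar u=u^*$. So the last value $2^I\alpha_0$ used in Step 1 satisfies $2^I\le\max\{1,120\Gamma/\varepsilon_1\}$.

Put $\ell_i=\ell(2^i\alpha_0)$. The run with $\alpha=2^i\alpha_0$ takes at most $19\ell_i$ steps. While $\alpha\in(2^i\alpha_0,2^{i+1}\alpha_0]$, each execution of Step 3 divides $\alpha$ by at least $1+1/(27\ell_i)$. By Bernoulli's inequality, there are at most $\lceil27\ell_i\rceil\le28\ell_i$ such executions. The total is therefore at most

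$$47\sum_{i=0}^I\ell_i\le47\big[2L/\alpha_0+(I+1)(1+a/\eta)\big],$$

which is bounded by (13).

(ii) By (10), every pair examined in Step 2 has $\|h_2\|\le7\eta D=\rho$. Lemma 2.1 gives $\|g_2\|\le\varepsilon_2$ and $y^\top g_2\le0$. On return,

$$\|g_1\|\le\alpha(\|\pi\|+\|x-c\|)\le19\alpha_0D\le\varepsilon_1.$$

(iii) Take $\bar x\in\mathcal X^*\subset B(c,D)$. Then $(f(\bar x),0)\in T(\bar x,0)$ and $\|f(\bar x)\|\le\|f(c)\|+LD$. By Lemma 3.3, Step 1 does not fail.

Suppose that Step 2 fails at $u$. Then $\|h_2\|\le\rho$, and $\|\pi\|\le\frac12\|x-c\|$ by (10) and (12). Let $\mathcal K$ be the set given by Lemma 2.1. By Lemma 2.2(i), the variational inequality over $\mathcal K$ has a solution $z\in\Sigma(0,\varepsilon_2)\subset B(c,D)$. Since $x\in\mathcal K$ and $\|x-c\|>12D$,

$$\begin{aligned}0&\le f(z)^\top(x-z)\le f(x)^\top(x-z)\le h_1^\top(x-z)\\&=\alpha\big(\pi-(x-c)\big)^\top\big((x-c)-(z-c)\big)\\&\le\alpha\big(-\tfrac12\|x-c\|^2+\tfrac32D\|x-c\|\big)<0.\end{aligned}$$

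This is a contradiction. ∎

The radius $D$ only has to cover the approximate solutions. We therefore move the center and search for $D$ from below.

**Algorithm 3.2** Restarted Alternating Direction Method

**Step 0:** Choose $x^0\in\mathcal X$ and set $s=1$.

**Step 1:** Set $\varepsilon=2^{-s}$. Call Algorithm 3.1 with $c=x^{s-1}$, $\varepsilon_1=\varepsilon_2=\varepsilon$ and $D=\varepsilon,2\varepsilon,4\varepsilon,\dots$, until a call returns a certificate $(u^s,g^s)$.

**Step 2:** Increase $s$ by one and go to Step 1.

**Theorem 3.2.** Let $\mathcal X^*$ be nonempty and bounded. The set $\mathcal U^*$ may be empty. Then every round of Algorithm 3.2 is finite, and $\operatorname{dist}(x^s,\mathcal X^*)\to0$.

Let $\gamma\in[0,1]$ and $C>0$ satisfy

$$\delta(\varepsilon)\le C\varepsilon^\gamma\quad\text{for all sufficiently small }\varepsilon>0.\tag{14}$$

Such a bound always holds with $\gamma=0$. The first $s$ rounds take $O(s\,2^{(1-\gamma)s})$ steps if $\gamma<1$, and $O(s^2)$ steps if $\gamma=1$. Consequently, for $\gamma<1$, the latest certificate $(u,g)$ after $k$ steps satisfies

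$$\|g\|=O\Big(\Big(\frac{\log k}k\Big)^{\frac1{1-\gamma}}\Big).\tag{15}$$

For $0<\gamma<1$ the solution $x^*$ is unique, and $\|x-x^*\|=O\big((\log k/k)^{\gamma/(1-\gamma)}\big)$.

If (14) holds for all $\varepsilon\le\frac12$ and $\Sigma(\frac12)\subset B(x^0,C)$, the implied constants depend only on $L$, $a$, $C$, $\gamma$ and $\|f(x^0)\|$.

**Proof.** Each round is finite by Lemma 2.2(i) and Theorem 3.1(iii). We have $x^s\in\Sigma(2^{-s})$. Lemma 2.2(ii) then gives the convergence claim, and also (14) with $\gamma=0$.

Let $s\ge2$ be large enough that (14) applies at $2^{1-s}$, and put $\varepsilon=2^{-s}$. Both the center $x^{s-1}$ and the set $\Sigma(0,\varepsilon)$ lie in $\Sigma(2\varepsilon)$. Hence every call with $D\ge\delta(2\varepsilon)$ succeeds, and all radii tried are at most

$$\max\{\varepsilon,\ 2\delta(2\varepsilon)\}\le(1+4C)\varepsilon^\gamma.$$

The centers and radii are bounded, so $\|f(c)\|+LD$ is bounded independently of $s$. Since $D\ge\varepsilon$, (13) shows that a call with radius $D$ takes $O(sD/\varepsilon)$ steps. Summing over the doubling radii, round $s$ takes $O(s\varepsilon^{\gamma-1})$ steps. Summing over the rounds gives the stated counts.

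Now let $\gamma<1$, and let $s$ be the last round completed within $k$ steps. Then $k=O(s2^{(1-\gamma)s})$. If $s\ge(\log_2k)/(1-\gamma)$, then $2^{-s}\le k^{-1/(1-\gamma)}$. Otherwise $s=O(\log k)$, so $2^{-(1-\gamma)s}=O(\log k/k)$. In both cases (15) follows from $\|g^s\|\le\sqrt2\,2^{-s}$. If $\gamma>0$, then $\operatorname{diam}\mathcal X^*=0$ and $\|x^s-x^*\|\le\delta(2^{-s})$, which gives the distance bound.

Under the last hypothesis, the argument applies to every $s\ge2$. All centers lie in $B(x^0,C)$, and the radii in round $1$ are at most $\max\{\frac12,2C\}$. This gives the claim about the constants. ∎

**Corollary 3.1.** (i) If $\mathcal X$, $\mathcal Y$ and $f$ are semialgebraic and (1) has a unique solution, Algorithm 3.2 has residual $O(k^{-1-\kappa})$ for some $\kappa>0$.

(ii) Suppose that $(x^*,y^*)\in\mathcal U^*$ and that, for some $\mu>0$,

$$(f(x)-f(x^*))^\top(x-x^*)\ge\mu\|x-x^*\|^2\quad\forall x\in\mathcal X.$$

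Then Algorithm 3.2 has residual $O((\log k/k)^2)$. No rank or regularity condition on $A$ is needed.

**Proof.** (i) The function $\delta$ is semialgebraic near $0$, and it tends to $0$ by Lemma 2.2(ii). Such a function either vanishes near $0$ or is asymptotic to a multiple of a positive power of $\varepsilon$ [22]. So (14) holds with some $\gamma\in(0,1)$.

(ii) For $x\in\mathcal X$ we have $f(x^*)^\top(x-x^*)\ge(y^*)^\top(Ax-b)\ge-\|y^*\|\nu(x)$. Hence every $x\in\Sigma(\varepsilon)$ satisfies

$$\mu\|x-x^*\|^2\le\varepsilon\|x-x^*\|+\varepsilon\|y^*\|.$$

Thus $\mathcal X^*=\{x^*\}$, and (14) holds with $\gamma=\frac12$. ∎

**Remark 3.2.** Let $\mathcal X=B((0,1),1)\subset\mathcal R^2$ and $f\equiv(1,0)$, and impose the constraint $x_2=0$. Then $\mathcal X^*=\{0\}$ and $\mathcal U^*=\emptyset$, so the theorems of [1, 6–11] do not apply to (2). Here $S_\varepsilon\subset B(0,\sqrt{2\varepsilon})$, and Algorithm 3.2 has residual $O((\log k/k)^2)$.

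The assumption $\mathcal U^*\ne\emptyset$ of [1] allows $\mathcal X^*$ to be unbounded. To cover this case too, we add a correction step of the type used in [1] and by Solodov and Svaiter [23].

**Algorithm 3.3** Safeguarded Alternating Direction Method

**Step 0:** Choose $w^0\in\mathcal U$. Set $\beta=1/(2L+2a)$ and $s=0$.

**Step 1:** Perform an anchored run of length $2^s$ from $w^s$, with $\tau=\sigma=\beta$ and $\rho=0$. Call its last pair $(\tilde u^s,\tilde g^s)$. Set

$$t_s=2^s\beta/9,\qquad w^{s+1}=P_{\mathcal U}[w^s-t_s\tilde g^s].$$

**Step 2:** If $\|\tilde g^s\|\le2^{-s}$ and $(\tilde y^s)^\top\tilde g_2^s\le2^{-s}$, set $(u^s,g^s)=(\tilde u^s,\tilde g^s)$. Otherwise, run Algorithm 3.2 from $w_1^0$ for $2^s$ steps and let $(u^s,g^s)$ be its latest certificate. If it has none yet, use $(\tilde u^s,\tilde g^s)$. Increase $s$ by one and go to Step 1.

**Theorem 3.3.** Let $k$ count the steps of Algorithm 3.3, and let $(u^s,g^s)$ be its latest output.

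(i) If $\mathcal U^*\ne\emptyset$, the whole sequence $\{u^s\}$ converges to a solution of VI$(F,\mathcal U)$, and $\|g^s\|=o(1/k)$.

(ii) If $\mathcal X^*$ is nonempty and bounded, then $\operatorname{dist}(x^s,\mathcal X^*)\to0$ and $\|g^s\|=O(\log k/k)$.

**Proof.** Round $s$ takes between $2^s$ and $2^{s+1}$ steps, so $k$ and $2^s$ are of the same order.

(i) Lemma 3.2 gives

$$\|t_s\tilde g^s+\tilde u^s-w^s\|\le\tfrac13\|\tilde u^s-w^s\|.$$

For $u^*\in\mathcal U^*$, monotonicity gives $(\tilde g^s)^\top(\tilde u^s-u^*)\ge0$. Therefore

$$\begin{aligned}\|w^{s+1}-u^*\|^2&\le\|w^s-u^*\|^2-2t_s(\tilde g^s)^\top(w^s-\tilde u^s)+t_s^2\|\tilde g^s\|^2\\&\le\|w^s-u^*\|^2-\tfrac89\|\tilde u^s-w^s\|^2.\end{aligned}$$

Hence $\{w^s\}$ is bounded, $\tilde u^s-w^s\to0$, and $2^s\|\tilde g^s\|\to0$. Every cluster point of $\{w^s\}$ lies in $\mathcal U^*$, because $T$ has closed graph. Taking such a point as $u^*$ shows that $\{w^s\}$ and $\{\tilde u^s\}$ converge to it. Since $\{\tilde y^s\}$ is bounded, the test in Step 2 is passed for all large $s$.

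(ii) For either branch of Step 2, Theorem 3.2 with $\gamma=0$ shows that $\|g^s\|$ and $\max\{0,(y^s)^\top g_2^s\}$ are $O(s2^{-s})$. Now apply (3) and Lemma 2.2(ii). ∎

**Remark 3.3.** A guarantee like (i) is known for the method of [11]. The point of Theorem 3.3 is that one algorithm has both (i) and (ii). The faster rates for $\gamma>0$ are claimed only for Algorithm 3.2.

## 4 Worst-Case Examples

This section shows that the bounds above are sharp. We consider deterministic methods that know $\mathcal X$, $\mathcal Y$ and $b$, and that access the other data through calls to $f$, $A$ and $A^\top$. The construction uses Nemirovski's resisting oracle [24]. The logarithm has the same origin as in the lower bounds for linear systems [24–26].

**Lemma 4.1.** Let $N=k+2$ and $n=2k+3$, let $Q\in\mathcal R^{N\times N}$ be lower bidiagonal, and fix a unit vector $v_1\in\mathcal R^n$. For a matrix $U=(v_1,\dots,v_N)$ with orthonormal columns, put

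$$\hat Q=I+U(Q-I)U^\top.$$

Consider a deterministic method that makes at most $k$ products with $\hat Q$ or $\hat Q^\top$ and then outputs a vector $z$. Then $U$ can be chosen so that $v_N^\top z=0$.

**Proof.** We may assume that exactly $k$ queries $z_1,\dots,z_k$ are made. Put $z_{k+1}=z$. When $z_j$ is announced, choose a unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j$ and to $z_1,\dots,z_j$. The dimension permits this.

For the final $U$, the vector $U^\top z_j$ is supported on the first $j$ coordinates. Since $Q$ is bidiagonal, the answer to query $j$ depends only on $z_j$ and $v_1,\dots,v_{j+1}$. So all answers are consistent with the final matrix. ∎

The matrix $\hat Q$ is orthogonally similar to $\operatorname{diag}(Q,I)$.

**Theorem 4.1.** Let $G\ge LD$, $0<R\le\infty$ and $\varepsilon_2\le aD/12$. Consider the problems, of any dimension, that satisfy the Assumptions with $\mathcal X=B(0,D)$, $\mathcal Y=\mathcal R^m$ and $\|f(0)\|\le G$, and that have a solution of (2) with $\|y^*\|\le R$.

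Suppose a deterministic method uses at most $k$ calls and, for each such problem, returns a point $u$ for which some $g\in T(u)$ has $\|g_1\|\le\varepsilon_1$ and $\|g_2\|\le\varepsilon_2$. Then

$$k\ge c_0\left[\frac{LD}{\varepsilon_1}+\frac{aD}{\varepsilon_2}\log\Big(2+\frac{\Gamma_0}{\varepsilon_1}\Big)\right],\qquad\Gamma_0=\min\Big\{G,\ \frac{\varepsilon_2R}D\Big\},$$

where $c_0>0$ is an absolute constant. Algorithm 3.1 with $c=0$ attains this bound up to an absolute constant.

**Proof.** The upper bound is Theorem 3.1. For the lower bound we use three examples with $m=n=2k+3$. Let $J$ denote the lower shift matrix and $\mathbf e_i$ the coordinate vectors.

*Example 1.* Put $t=6\varepsilon_2/(aD)\le\frac12$ and $q=1-t$. Let $Q$ have first column $t\mathbf e_1-\sqrt t\,\mathbf e_2$, columns $\mathbf e_i-q\mathbf e_{i+1}$ for $1<i<N$, and last column $\mathbf e_N$. Then $\|Q\|\le2$.

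Suppose $Qz=r$. Then $z_1=r_1/t$, and the vectors $z',r'$ of the remaining coordinates satisfy

$$z'=(I-qJ)^{-1}(r'+\sqrt t\,z_1\mathbf e_1).$$

Since $\|(I-qJ)^{-1}\|\le1/t$ and $\|(I-qJ)^{-1}\mathbf e_1\|^2\le1/(1-q^2)\le1/t$, we get $\|z'\|\le\|r'\|/t+|z_1|$. Hence $\|Q^{-1}\|\le\sqrt5/t<3/t$.

Take $A^\top=\frac a2\hat Q$, $b=0$ and $f\equiv\Gamma_0v_1$. All singular values of $A$ exceed $at/6=\varepsilon_2/D$. The KKT solution has $x^*=0$ and $\|y^*\|\le\Gamma_0D/\varepsilon_2\le R$.

The returned point has $\|Ax\|\le\varepsilon_2$, so $\|x\|<D$. Therefore $g_1=\Gamma_0v_1-A^\top y$. By Lemma 4.1 we may assume that $v_N^\top y=0$. The vector

$$\omega=\big(1,\ \sqrt t,\ \sqrt t/q,\ \dots,\ \sqrt t/q^{k}\big)^\top$$

satisfies $\omega^\top Q=\omega_N\mathbf e_N^\top$ and $\|\omega\|^2\le2q^{-2k}$. Thus $(U\omega)^\top g_1=\Gamma_0$, and

$$\varepsilon_1\ge\Gamma_0q^k/\sqrt2\ge\Gamma_0\exp(-2tk)/\sqrt2.$$

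It follows that

$$k\ge\frac{aD}{12\varepsilon_2}\ln\frac{\Gamma_0}{\sqrt2\,\varepsilon_1}.\tag{16}$$

*Example 2.* Let $Q=I-J$, so that $Q\mathbf 1=\mathbf e_1$ and $\mathbf 1^\top Q=\mathbf e_N^\top$. Take $f=0$, $A=\frac a2\hat Q$ and $b=\frac{aD}{2\sqrt N}v_1$. A KKT solution is $x^*=\frac D{\sqrt N}U\mathbf 1$, $y^*=0$.

If $v_N^\top x=0$, taking the inner product with $U\mathbf 1$ gives $\|Ax-b\|\ge aD/(2N)$. Hence

$$k\ge\frac{aD}{2\varepsilon_2}-2\ge\frac{aD}{3\varepsilon_2}\ge4.$$

*Example 3.* With the same $Q$, take $A=0$, $b=0$ and

$$f(x)=\frac L2\hat Qx-\frac{LD}{4\sqrt N}v_1.$$

This mapping is monotone and $L$-Lipschitz, and it vanishes at a point $x^*$ of norm $D/2$. If $v_N^\top x=0$, then $\|f(x)\|\ge LD/(4N)$, as in Example 2.

Here $g_1=f(x)+\lambda x$, where $\lambda\ge0$, and $\lambda=0$ unless $\|x\|=D$. Monotonicity gives $g_1^\top(x-x^*)\ge\lambda D^2/2$, so $\lambda D\le3\|g_1\|$. Thus $\|f(x)\|\le4\|g_1\|$, and $k+2\ge LD/(16\varepsilon_1)$.

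The three bounds together prove the theorem. ∎

**Corollary 4.1.** Fix $\gamma\in[0,1)$ and $L,a,C,G>0$. Consider the problems, of any dimension, that satisfy the Assumptions and

$$\mathcal X^*\ne\emptyset,\qquad\|f(x^0)\|\le G,\qquad\Sigma(\tfrac12)\subset B(x^0,C),\qquad\delta(t)\le Ct^\gamma\quad(0<t\le\tfrac12).$$

As $\varepsilon\to0$, the optimal worst-case number of calls that a deterministic method needs to reach KKT residual $\varepsilon$ is

$$\Theta\big(\varepsilon^{\gamma-1}\log(1/\varepsilon)\big).$$

Algorithm 3.2 attains this order without knowing $C$ or $\gamma$.

**Proof.** The upper bound is Theorem 3.2. For the lower bound, use Example 1 with $x^0=0$, $\varepsilon_1=\varepsilon_2=\varepsilon$, $\Gamma_0=G$ and $D=C\varepsilon^\gamma/2$. The condition $\varepsilon\le aD/12$ holds for small $\varepsilon$.

Every point of $S_t$ has norm at most $D\min\{1,t/\varepsilon\}\le Ct^\gamma/2$, so the example belongs to the class. By (16),

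$$k\ge\frac{aC}{24}\,\varepsilon^{\gamma-1}\ln\frac G{\sqrt2\,\varepsilon}.\qquad∎$$

## 5 Conclusions

For monotone Lipschitz problems with a nonempty bounded solution set, an alternating direction method can produce KKT certificates without any multiplier or dual error bound. A primal error bound of exponent $\gamma\in[0,1)$ gives the complexity $\Theta(\varepsilon^{\gamma-1}\log(1/\varepsilon))$, and the restarted method adapts to $\gamma$ automatically.

The lower bounds concern deterministic methods and use a dimension that grows with the number of calls. For $\gamma=1$ we have proved the upper bound $O(\log^2(1/\varepsilon))$, but not its optimality. The numerical constants in the algorithms were chosen to keep the proofs short, and we have not tested their practical performance.
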